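\documentclass[12pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{conclusion}[theorem]{Conclusion}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}

\begin{document}

\title{The sample size needed for exact integrated risk capital under parameter uncertainty and unknown dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
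\maketitle

\begin{abstract}
We study value-at-risk based risk capital for the sum of $m\ge2$ subrisks when both their parameters and their copula are unknown. Each subrisk is unbounded above and belongs to a known transformed location-scale family. The vector of subrisks has a density, and $n$ independent observations of it are available. We ask for one joint model, possibly randomized, that attains the required probability of solvency exactly, for every subrisk and for the sum, whatever the parameters and the copula.

For a given level $\alpha>1/2$ put $N=m/(1+(m-1)(1-\alpha))$. Such a model exists if $n\ge N+5$. It does not exist if $n<N-1$, even when the marginal distributions are known. If exactness is required at all levels, the answer depends on the subrisks. For log-location-scale subrisks, such as lognormal, Pareto or Weibull losses, a model exists if $n\ge m+4$ and does not exist if $n\le m-2$. For normal subrisks with unknown copula it does not exist for any $n$. Three additional observations make all our models non-randomized.
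\end{abstract}

\section{Introduction}

An undertaking with subrisks $\bs X_1,\dots,\bs X_m$ has to hold capital against their sum $\bs X_{sum}$. This capital is computed from historical data, so it is random as well. The probability of solvency should therefore be taken over the data and the future loss together. Following Gerrard and Tsanakas \cite{GT} and Fr\"ohlich and Weng \cite{FW15}, we require this probability to equal the confidence level $\alpha$.

For a single risk from a transformed location-scale family the requirement can be met exactly \cite{FW15,GT}. In \cite{FW17}, Fr\"ohlich and Weng found that adding up exact models of the subrisks need not give an exact model of the sum, and they gave an approximate remedy for multivariate normal subrisks with known correlations. They asked whether there are modelled subrisks $\bs Y_j$ such that every $\bs Y_j$ and also $\sum\bs Y_j$ is exact. They also asked for a treatment of the non-negative, heavy-tailed distributions used in non-life insurance.

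In practice the dependence between subrisks is usually less well known than their marginal distributions. We therefore study these questions with the copula left unspecified.

\begin{definition}\label{def:intro}
A joint model $(\bs Y_1,\dots,\bs Y_m)$ is \textbf{appropriate for the level $\alpha$} if the $\alpha$-quantiles of $\bs Y_1,\dots,\bs Y_m$ and $\sum \bs Y_j$ each cover the corresponding true loss with probability exactly $\alpha$, for all parameter values and all copulas with a density. It is \textbf{appropriate} if this holds for every $\alpha\in(0,1)$.
\end{definition}

We assume that the subrisks belong to transformed location-scale families and are unbounded above, and that the data are $n$ independent joint observations. Models may be randomized; three more observations remove the randomization. Define
\begin{equation}\label{eq:N}
N=N(m,\alpha):=\frac{m}{1+(m-1)(1-\alpha)},\qquad\text{so that}\qquad \frac1N=(1-\alpha)+\frac{\alpha}{m}.
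\end{equation}
There are three main results.
\begin{itemize}
\item For a given level $\alpha>1/2$, an appropriate model exists if $n\ge N+5$ and does not exist if $n<N-1$ (Theorems \ref{thm:lower} and \ref{thm:level}). For positive subrisks and $n\ge N+3$, one model is exact for \emph{all} portfolios with non-negative weights at all levels up to $\alpha$ (Theorem \ref{thm:portfolios}).
\item For log-location-scale subrisks, a model that is appropriate at all levels exists if $n\ge m+4$ and does not exist if $n\le m-2$. It can be chosen to be exact for all partial sums as well, and to converge to the true joint distribution as $n\to\infty$ (Theorem \ref{thm:all}). This answers both questions of \cite{FW17} for lognormal, Pareto, Weibull, Fr\'echet and log-logistic subrisks, in any combination.
\item For normal subrisks with unknown copula, no model is exact for the sum at all levels, however large the sample is. This remains true if the marginal distributions are known and the subrisks are known to be uncorrelated and nearly independent (Theorem \ref{thm:never} and Remark \ref{rem:corr}).
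\end{itemize}
Thus, once the copula is unknown, the normal case is the one without a solution at all levels. The obstacle is that a large loss in one subrisk can be offset by a large gain in another.

Related criteria for a single risk are studied in \cite{BT,PS}. In statistical terms we ask for exact prediction bounds. The known exact parametric bounds rest on a pivot for the predicted variable, and otherwise one uses asymptotic calibration; see the survey \cite{TNM}. Distribution-free bounds and conformal predictive distributions \cite{Robbins,Vovk,Wilks} need no parametric pivot, but they give a finite exact capital only for $\alpha\le n/(n+1)$. For $\alpha=99.5\%$ this means $199$ observations. The literature on dependence uncertainty, for example \cite{DNV,EPR}, bounds the value-at-risk of the sum for given marginals. Such bounds lead to conservative rather than exact capital.

Our proofs use several classical ideas. The negative results start from the fact that only additive functions are orthogonal to all perturbations that preserve the marginals, which is familiar from \cite{BRW}. Hoeffding \cite{Hoeffding} described the unbiased estimators of zero under finitely many moment constraints in a similar spirit. The constructions combine marginal pivots with the exchangeability argument behind \cite{Vovk,Wilks}.

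\section{Preliminaries}\label{sec:pre}

\begin{notation}
Risks, observations and auxiliary random numbers are printed in bold. Realizations, and quantities computed from them, are printed in ordinary type; inside $\PP$ and $\EE$ they are evaluated at the random data. Let $m\ge2$ and $\bs X=(\bs X_1,\dots,\bs X_m)$. The data $\bs D=(\bs X^1,\dots,\bs X^n)$ are independent copies of $\bs X$, independent of $\bs X$, with realizations $x^1,\dots,x^n$. We write $s(x)=\sum_jx_j$, $\one=(1,\dots,1)$, $y_+=\max(y,0)$ and $\eps=1-\alpha$. A \emph{portfolio} is a vector $w\in\RR^m\setminus\{0\}$. It is \emph{long} if all its entries are non-negative.
\end{notation}

\begin{assumption}\label{ass}
Throughout, $\bs X_j=h_j(\mu_j+\sigma_j\bs Z_j)$ with unknown $\mu_j\in\RR$ and $\sigma_j>0$. Here $\bs Z_j$ has a known density, and $h_j:\RR\to\RR$ is a known continuously differentiable function with $h_j'>0$. Each $\bs X_j$ is unbounded above. The class $\mathcal P$ consists of all distributions on $\RR^m$ that have a Lebesgue density and marginals of this form.
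\end{assumption}

The subrisks are called \emph{positive} if all $h_j>0$, and \emph{log-location-scale} if all $h_j=\exp$.

A \emph{risk capital model} assigns, measurably, a distribution on $\RR^m$ to the data and a seed $\bs\omega$. The seed is uniform on $[0,1]$ and independent of $(\bs D,\bs X)$. It is drawn once, before any quantile is computed, and it supplies all auxiliary random numbers. A vector $\bs Y$ with the assigned distribution is the \emph{modelled risk}. The risk capital of a portfolio $w$ is the real number
\[
\RC_w(\alpha):=\inf\{y:\PP(w\cdot\bs Y\le y\mid \bs D,\bs\omega)\ge\alpha\}.
\]
We do not require $\bs Y_j$ to be a mixture of members of the parametric family of $\bs X_j$. Definition \ref{def:intro} now takes the following form.

\begin{definition}
A model is \textbf{exact for $w$ at the level $\alpha$} if
\[
\PP\big(w\cdot\bs X\le \RC_w(\alpha)\big)=\alpha\qquad\text{for every distribution of $\bs X$ in }\mathcal P.
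\]
It is \textbf{appropriate for the level $\alpha$} if this holds for the unit vectors $e_1,\dots,e_m$ and for $\one$. It is \textbf{appropriate} if it is appropriate for every $\alpha\in(0,1)$.
\end{definition}

\begin{example}\label{ex:known}
We recall what classical methods achieve.
\begin{enumerate}
\item The sum of exact standalone capitals at the level $1-\eps/m$ gives a probability of solvency of at least $\alpha$. The actual probability depends on the copula.
\item By exchangeability, $w\cdot\bs X$ is at most the $i$-th smallest of $w\cdot\bs X^1,\dots,w\cdot\bs X^n$ with probability $i/(n+1)$ \cite{Wilks}. Randomizing between neighbouring values of $i$ gives every level between $1/(n+1)$ and $n/(n+1)$.
\item Suppose that $\bs X$ is known to be multivariate normal and $n\ge2$. Let $\bar x$ and $\hat\Sigma$ be the sample mean and covariance matrix. Put $\bs Y=\bar x+\sqrt{(n+1)/(n\bs M)}\,\hat\Sigma^{1/2}\bs Z$, where $\bs Z$ is a standard normal vector and $\bs M\sim\chi^2(n-1)/(n-1)$ is independent of it. Then $\RC_w(\alpha)$ is Student's prediction bound for the series $w\cdot x^i$. So this model is exact for all $w$ and $\alpha$ \emph{within the multivariate normal family}.
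\end{enumerate}
\end{example}

Our constructions reserve the last two observations for the marginal parameters. Put $y_j^i=h_j^{-1}(x_j^i)$ and
\[
\hat\mu_j=\frac{y_j^{n-1}+y_j^n}2,\qquad \hat\sigma_j=|y_j^{n-1}-y_j^n|,\qquad z_j(x)=\frac{h_j^{-1}(x)-\hat\mu_j}{\hat\sigma_j}.
\]
The following standard fact also underlies \cite{FW15,GT}.

\begin{lemma}\label{lem:pivot}
For each fixed $j$, the variables $z_j(\bs X_j^1),\dots,z_j(\bs X_j^{n-2}),z_j(\bs X_j)$ have continuous distribution functions, and their joint distribution is the same throughout $\mathcal P$.
\end{lemma}

\begin{proof}
We have $z_j(\bs X_j^i)=\big(\bs Z_j^i-\frac12(\bs Z_j^{n-1}+\bs Z_j^n)\big)/|\bs Z_j^{n-1}-\bs Z_j^n|$ with independent copies $\bs Z_j^i$ of $\bs Z_j$, and likewise for $z_j(\bs X_j)$.
\end{proof}

The joint distribution for different $j$ is unknown. However, a sum of bounded terms, each involving these variables for one $j$ only, has a known expectation. This is all we shall need.

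\begin{rem}\label{rem:seed}
Take three further observations and let $\bs y,\bs y',\bs y''$ be the values of $h_1^{-1}$ at their first coordinates. The ratio $(\bs y''-\bs y)/|\bs y'-\bs y|$ has a known continuous distribution function. Applying this function to the ratio gives a uniform variable, independent of $(\bs D,\bs X)$, which can serve as the seed. Hence every existence result below holds for non-randomized models with $n+3$ observations.
\end{rem}

\section{Known subrisks versus unknown dependence}\label{sec:neg}

In this section we fix the marginal distributions $F_1,\dots,F_m$ and allow the undertaking to know them. Let $\Pi=F_1\otimes\dots\otimes F_m$ and fix any $\delta\in(0,1)$. Let $\mathcal P_\delta\subset\mathcal P$ consist of the distributions with marginals $F_j$ whose density with respect to $\Pi$ lies between $1-\delta$ and $1+\delta$. A real-valued capital $R=R(D,\omega)$ is called \emph{locally exact at the level $\alpha$} if $\PP(\bs X_{sum}>R)=\eps$ throughout $\mathcal P_\delta$. If a model is exact for $\one$ at the level $\alpha$, then $\RC_{\one}(\alpha)$ is locally exact.

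For such an $R$ put $\varphi(x^0,\dots,x^n)=\PP\big(s(x^0)>R(x^1,\dots,x^n,\bs\omega)\big)$. Let $\varphi_i(x)$ be obtained by setting $x^i=x$ and integrating the other $n$ arguments with respect to $\Pi$. Define
\[
H:=\varphi_0+\varphi_1+\dots+\varphi_n .
\]
Then $0\le H\le n+1$ and $\int H\,d\Pi=(n+1)\eps$. Let $H_j(x_j)$ be the integral of $H$ over all coordinates other than $x_j$, again under $\Pi$.

The first term is $\varphi_0(x)=\PP_\Pi(R<s(x))$. It tends to $1$ as $s(x)\to\infty$, because $R$ is finite. Since $H\ge\varphi_0$, dominated convergence gives
\begin{equation}\label{eq:liminf}
\liminf_{y\to\infty}H_j(y)\ge1\qquad(1\le j\le m).
\end{equation}

\begin{lemma}\label{lem:additive}
If $R$ is locally exact at the level $\alpha$, then for $\Pi$-almost all $x$
\begin{equation}\label{eq:additive}
H(x)=\sum_{j=1}^mH_j(x_j)-(m-1)(n+1)\eps .
\end{equation}
\end{lemma}

\begin{proof}
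Let $g$ be the left side minus the right side. It is bounded, and integrating it over any $m-1$ coordinates gives $0$. Hence $(1+tg)\Pi\in\mathcal P_\delta$ for small $|t|$, and for these $t$
\[
\int\varphi(x^0,\dots,x^n)\prod_{i=0}^n\big(1+tg(x^i)\big)\,d\Pi^{n+1}=\eps .
\]
The coefficient of $t$ is $\int Hg\,d\Pi$, so this integral vanishes. Since $g$ is orthogonal to every bounded function of one coordinate, $\int g^2\,d\Pi=\int Hg\,d\Pi=0$.
\end{proof}

\begin{theorem}\label{thm:lower}
If a locally exact capital at the level $\alpha$ exists, then $n\ge N(m,\alpha)-1$. In particular, an appropriate model requires $n\ge m-1$.
\end{theorem}

\begin{proof}
Let $\eta>0$. The subrisks are unbounded above, so by \eqref{eq:liminf} the set where $H_j(x_j)\ge1-\eta$ for all $j$ has positive $\Pi$-measure. On this set \eqref{eq:additive} gives
\[
n+1\ge m(1-\eta)-(m-1)(n+1)\eps .
\]
Letting $\eta\to0$ we obtain $n+1\ge N$. The last statement follows because $N(m,\alpha)\to m$ as $\alpha\to1$.
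\end{proof}

Let $\tilde H(x_1,x_2)$ be the integral of $H$ over $x_3,\dots,x_m$. The corresponding integral of $\varphi_0$ is $\Phi(x_1+x_2)$, where $\Phi(y)=\PP_\Pi(R<y+\bs X_3+\dots+\bs X_m)$. By \eqref{eq:additive},
\begin{equation}\label{eq:two}
\tilde H(x_1,x_2)=H_1(x_1)+H_2(x_2)-(n+1)\eps\qquad F_1\otimes F_2\text{-almost everywhere.}
\end{equation}
The quantiles of a model are non-decreasing in the level. The next theorem shows that this alone can contradict \eqref{eq:two}.

\begin{theorem}\label{thm:never}
Suppose that, for some $x_0$, the density of $F_1$ is positive on $(x_0,\infty)$ and the density of $F_2$ is positive on $(-\infty,-x_0)$. Let $n$ be arbitrary and let $A\subset(0,1)$ have supremum $1$. Then there is no family $(R_\alpha)_{\alpha\in A}$, non-decreasing in $\alpha$, such that each $R_\alpha$ is locally exact at the level $\alpha$.

In particular, for normal subrisks with unknown copula there is no appropriate model for any sample size.
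\end{theorem}

\begin{proof}
Suppose that there is such a family, and mark the functions belonging to $R_\alpha$ with a superscript $\alpha$. For fixed $\alpha$ we have $\Phi^\alpha(y)\to1$ as $y\to\infty$. For fixed $y$ we have $\Phi^\alpha(y)\to0$ as $\alpha\to1$, because by independence
\[
\Phi^\alpha(y)\,\PP_\Pi(\bs X_1+\bs X_2\ge y)\le1-\alpha .
\]
We can therefore choose inductively $\alpha_1<\alpha_2<\dots$ in $A$ and numbers $y_1,y_2,\dots$ such that
\[
\Phi^{\alpha_k}(y_k)\ge\tfrac34,\qquad \Phi^{\alpha_{k+1}}(y_k+1)\le\tfrac14 .
\]
Put $G_k=\tilde H^{\alpha_k}-\tilde H^{\alpha_{k+1}}$. Every $\varphi_i^\alpha$ is non-increasing in $\alpha$. Hence $G_k(x_1,x_2)\ge(\Phi^{\alpha_k}-\Phi^{\alpha_{k+1}})(x_1+x_2)$, and so
\begin{equation}\label{eq:strip}
G_k(x_1,x_2)\ge\tfrac12\qquad\text{whenever }y_k\le x_1+x_2\le y_k+1 .
\end{equation}
By \eqref{eq:two} there are bounded functions $u_k,v_k$ with $G_k(x_1,x_2)=u_k(x_1)+v_k(x_2)$ Lebesgue-almost everywhere on the quadrant $(x_0,\infty)\times(-\infty,-x_0)$.

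Let $\bs U,\bs U'$ be uniform on $[L,2L]$ and $\bs V$ uniform on $[0,1]$, all independent. For $k\le2n+3$ and large $L$, both $(\bs U,\,y_k+\bs V-\bs U)$ and $(\bs U,-\bs U')$ have densities and take values in the quadrant. The total variation distance between the laws of $y_k+\bs V-\bs U$ and $-\bs U'$ is at most $(|y_k|+1)/L$. Thus \eqref{eq:strip} gives
\[
\tfrac12\le\EE\,u_k(\bs U)+\EE\,v_k(y_k+\bs V-\bs U)=\EE\,G_k(\bs U,-\bs U')+O(1/L).
\]
Sum over $k=1,\dots,2n+3$. The sum of the $G_k$ telescopes and is at most $n+1$. Letting $L\to\infty$ gives $(2n+3)/2\le n+1$, a contradiction.
\end{proof}

Identity \eqref{eq:two} also shows how an exact capital must behave in small samples.

\begin{corollary}\label{cor:monotone}
Let $R$ be locally exact at the level $\alpha$ and non-decreasing in every historical loss $x_j^i$. Then $\alpha\le n/(n+1)$.
\end{corollary}

\begin{proof}
The functions $\varphi_1,\dots,\varphi_n$ are non-increasing, hence so is $\tilde H(x_1,x_2)-\Phi(x_1+x_2)$. By \eqref{eq:two} and Fubini's theorem, for all $y<y'$ in a set of full $F_1$-measure,
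\[
H_1(y')-H_1(y)\le\Phi(y'+x_2)-\Phi(y+x_2)\qquad\text{for $F_2$-almost all }x_2 .
\]
Letting $x_2\to\infty$ gives $H_1(y')\le H_1(y)$. With \eqref{eq:liminf} this shows that $H_1\ge1$ almost everywhere. Therefore $(n+1)\eps=\int H_1\,dF_1\ge1$.
\end{proof}

The bound is attained by the largest historical total. So for monotone rules, knowing the marginals does not raise the highest attainable level.

\begin{rem}\label{rem:corr}
\begin{enumerate}
\item Suppose that the variances are finite. Then the results of this section remain true if $\mathcal P_\delta$ is restricted to uncorrelated subrisks. It suffices to check Lemma \ref{lem:additive}.

Let $\mathcal G\subset L^2(\Pi)$ be the space of functions whose integrals over any $m-1$ coordinates vanish. Its bounded elements are dense in it (truncate and project). It contains the function $g$ of the lemma and the products $u_{ij}=(x_i-\EE\bs X_i)(x_j-\EE\bs X_j)$, $i<j$. The perturbation argument now shows that $g$ is orthogonal to every bounded element of $\mathcal G$ that is orthogonal to all $u_{ij}$. By linear algebra there are constants $c_{ij}$ such that $g-\sum c_{ij}u_{ij}$ is orthogonal to all bounded elements of $\mathcal G$. Hence $g=\sum c_{ij}u_{ij}$. Integrating out the coordinates other than $i,j$ shows that $c_{ij}u_{ij}$ is essentially bounded. So all $c_{ij}$ vanish, and $g=0$.
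\item The proofs use only that the seed is independent of $(\bs D,\bs X)$ and has the same law throughout $\mathcal P_\delta$. Additional, mutually independent data series for the single subrisks can thus be regarded as part of the seed. They do not help, whatever their length.
\end{enumerate}
\end{rem}

\begin{conclusion}
Even with known marginals, exactness for the overall risk at the level $\alpha$ requires at least $N-1$ joint observations. For normal subrisks with unknown copula, exactness at all levels is impossible.
\end{conclusion}

\section{Results for a given confidence level}\label{sec:level}

We now show that Theorem \ref{thm:lower} is sharp up to six observations. Fix $\alpha\in(1/2,1)$, and put $k=n-2$ and $I=\{1,\dots,k\}$. For constants $c\in\RR$ and $t_0\in[0,1)$ define the thresholds $r_j=h_j(\hat\mu_j+c\hat\sigma_j)$ and the vector $r=(r_1,\dots,r_m)$. For a non-empty set $K\subset I$ let
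\[
t(K):=t_0+\frac{1-t_0}{m}\,\#\Big\{j:\max_{i\in K}x_j^i>r_j\Big\}\in[t_0,1].
\]
By Lemma \ref{lem:pivot}, $\EE\,t(K)$ is a known function of $|K|$, $t_0$ and $c$. It is continuous in $c$, with limits $1$ and $t_0$. So for a given size of $K$ we can choose $c$ to give $\EE\,t(K)$ any value in $(t_0,1)$.

The idea is as follows. The capital $s(r)$ fails with an unknown probability. But a total can exceed $s(r)$ only if some subrisk exceeds its threshold, and such exceedances have known probabilities. We lower the capital with a probability governed by $t$, and we do so less often if a historical total has exceeded $s(r)$. The weights are chosen so that the unknown probability cancels.

Assume $n\ge N+5$, that is, $k\ge N+3$. Put $p=(k+1)\eps/k<1$. Choose $t_0\in[0,p)$ such that
\begin{equation}\label{eq:t0}
kt_0+\frac{k(k-2)}{k+1}\cdot\frac{1-t_0}m\ge1 .
\end{equation}
This is possible by continuity. Indeed $k(k-2)/(k+1)>k-3$, so at $t_0=p$ the left side exceeds
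\[
(k+1)\eps+\frac{k-3-(k-2)\eps}{m}=\frac{k-3}N+\Big(4-\frac1m\Big)\eps>1 .
\]
Then choose $c$ such that $\EE\,t(K)=p$ for $|K|=k-2$.

Let $a$ and $b$ be the indices in $I$ of the largest and the smallest total $s(x^i)$. Ties have probability zero. For $v\in I\setminus\{b\}$ put
\[
t_v=\frac1{k+1}\Big(3\,t(I\setminus\{v,b\})+\sum_{i\in I\setminus\{v,b\}}t(I\setminus\{v,i\})\Big).
\]
This is a convex combination, so $t_v\in[t_0,1]$. Finally set
\[
q=\frac1{k-1}\Big(\sum_{v\in I\setminus\{b\}}t_v-(1-t_a)\,1_{\{s(x^a)>s(r)\}}\Big)
\]
and
\begin{equation}\label{eq:rule}
R=\begin{cases}s(x^b)&\text{with probability }q,\\ \max\{s(x^a),s(r)\}&\text{with probability }1-q.\end{cases}
\end{equation}

\begin{theorem}\label{thm:level}
Let $1/2<\alpha<1$ and $n\ge N(m,\alpha)+5$. Then \eqref{eq:rule} is well defined and $\PP(\bs X_{sum}\le R)=\alpha$ throughout $\mathcal P$. There is a model with $\RC_\one(\alpha)=R$ that is appropriate for the level $\alpha$.
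\end{theorem}

\begin{proof}
\emph{Step 1: $q$ is a probability.} Clearly $q\le1$, and $q\ge0$ if $s(x^a)\le s(r)$. Suppose $s(x^a)>s(r)$. Then $x_j^a>r_j$ for some $j$, so $t(K)\ge t_0+(1-t_0)/m$ whenever $a\in K$. For each of the $k-2$ indices $v\ne a,b$, the sets containing $a$ have total weight $k/(k+1)$ in $t_v$. By \eqref{eq:t0},
\[
(k-1)q=\sum_{v\ne a,b}t_v+2t_a-1\ge kt_0+\frac{k(k-2)}{k+1}\cdot\frac{1-t_0}m-1\ge0 .
\]

\emph{Step 2: exactness.} Let $x^0$ be the realization of $\bs X$. Put $J=\{0,\dots,k\}$ and extend $t$ to subsets of $J$. In this step $a$ and $b$ denote the indices of the largest and the smallest total in $J$. For $u\in J$, apply the rule \eqref{eq:rule} to the observations in $J\setminus\{u\}$, keeping the same $r$. Let $f_u$ be the probability, over the seed, that $s(x^u)$ exceeds the resulting capital. The rule is symmetric in its $k$ observations. By exchangeability,
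\begin{equation}\label{eq:exch}
(k+1)\,\PP(\bs X_{sum}>R)=\EE\sum_{u\in J}f_u .
\end{equation}
We have $f_b=0$. For $u\ne b$, the smallest total in $J\setminus\{u\}$ has index $b$. So the number $t_v$ computed from $J\setminus\{u\}$ is
\[
t_{uv}=\frac1{k+1}\Big(3\,t(J\setminus\{u,v,b\})+\sum_{i\in J\setminus\{u,v,b\}}t(J\setminus\{u,v,i\})\Big)=t_{vu}.
\]
Put $\beta_u=\frac1{k-1}\sum_{v\in J\setminus\{u,b\}}t_{uv}$.

If $s(x^a)\le s(r)$, then $f_u=\beta_u$ for all $u\ne b$. If $s(x^a)>s(r)$, then $f_a=1$, and $f_u=\beta_u-(1-t_{ua})/(k-1)$ for the $k-1$ indices $u\ne a,b$. By the symmetry of $t_{uv}$, the subtracted terms add up to $1-\beta_a$. In both cases, therefore,
\[
\sum_{u\in J}f_u=\sum_{u\ne b}\beta_u=\frac2{k-1}\sum_{\{u,v\}\subset J\setminus\{b\}}t_{uv}=\frac6{(k-1)(k+1)}\sum_{W\subset J,\ |W|=3}t(J\setminus W).
\]
For the last equality note that a set $W$ containing $b$ arises from one pair $\{u,v\}$, with weight $3$, while any other $W$ arises from three pairs, each with weight $1$. The expectation of the right side is $kp=(k+1)\eps$. Now \eqref{eq:exch} gives $\PP(\bs X_{sum}>R)=\eps$.

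\emph{Step 3: the joint model.} Let $\rho_j$ be any standalone capital with $\PP(\bs X_j\le\rho_j)=\alpha$. By Lemma \ref{lem:pivot} we may take $\rho_j=h_j(\hat\mu_j+c_j\hat\sigma_j)$, where $c_j$ is the $\alpha$-quantile of $z_j(\bs X_j)$. Put $\rho=(\rho_1,\dots,\rho_m)$ and $\Delta=R-s(\rho)$. Let $\bs Y$ take the values $\rho+\Delta e_1$, $\rho+\Delta e_2$ and $\rho$ with probabilities
\[
(\tfrac12,\tfrac12,0)\quad\text{if }\Delta<0,\qquad(\eps,\eps,1-2\eps)\quad\text{if }\Delta\ge0 .
\]
Since $\alpha>1/2$ and $1-2\eps<\alpha$, in both cases the $\alpha$-quantile of $\bs Y_j$ is $\rho_j$ and that of $\sum\bs Y_j$ is $R$.
\end{proof}

Table \ref{tab} evaluates the two bounds at the Solvency II level.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
number of subrisks $m$&2&10&30&100&1000\\
\hline\hline
necessary $n$ (Theorem \ref{thm:lower})&1&9&26&66&166\\
\hline
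sufficient $n$ (Theorem \ref{thm:level})&7&15&32&72&172\\
\hline
\end{tabular}
\caption{Joint observations needed for a model that is appropriate for $\alpha=99.5\%$.}\label{tab}
\end{table}

For positive subrisks we can treat all long portfolios at once. The tool is the following exchange identity.

\begin{lemma}\label{lem:swap}
Let $\bs X'$ be an independent copy of $\bs X$, and let $\gamma>0$ and $\lambda\in\RR^m$ be fixed. For every portfolio $w$,
\[
\PP\big(w\cdot\bs X\le w\cdot(\gamma\bs X'+\lambda)\big)+\PP\big(w\cdot\bs X\le w\cdot\gamma^{-1}(\bs X'-\lambda)\big)=1 .
\]
If the subrisks are positive and $w$ is long, the second event can occur only if $\bs X'-\lambda$ has a positive coordinate.
\end{lemma}

\begin{proof}
Interchanging $\bs X$ and $\bs X'$ turns the second event into $w\cdot\bs X\ge w\cdot(\gamma\bs X'+\lambda)$. Equality has probability zero because $\bs X$ has a density. The last statement follows from $w\cdot\bs X>0$.
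\end{proof}

For positive subrisks and long $w$, solvency depends only on the positive part of $\RC_w(\alpha)$, which is the $\alpha$-quantile of $(w\cdot\bs Y)_+$. We use this fact here and in the next section.

\begin{theorem}\label{thm:portfolios}
Let the subrisks be positive, let $1/2<\alpha<1$ and $n\ge N(m,\alpha)+3$. Then there is a capital vector $R=R(D,\omega)\in\RR^m$ such that, throughout $\mathcal P$,
\[
\PP(w\cdot\bs X\le w\cdot R)=\alpha\qquad\text{for every long portfolio }w .
\]
Moreover, there is a single model that is exact for every long portfolio at every level in $(0,\alpha]$.
\end{theorem}

\begin{proof}
Now $k\ge N+1$. Choose $t_0\in[0,\eps)$ with
\begin{equation}\label{eq:t1}
(k+1)t_0+(k-1)\frac{1-t_0}m\ge1 .
\end{equation}
This is possible because at $t_0=\eps$ the left side equals $(k-1)/N+2\eps>1$. Choose $c$ such that $\EE\,t(K)=\eps$ for $|K|=k-1$. For a positive vector $x$ write $\|x\|=\max_jx_j/r_j$. For $v\in I$ put
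\[
p_v=\frac{1-t(I\setminus\{v\})}k,\qquad\lambda_v=\max\Big\{1,\max_{i\in I\setminus\{v\}}\|x^i\|\Big\}.
\]
For each $v$, let $R=x^v+\lambda_vr$ with probability $p_v$. For each $v$ such that $x^v-\lambda_vr$ has a positive coordinate, let $R=x^v-\lambda_vr$ with probability $p_v$ as well. With the remaining probability let $R=0$.

We check that these probabilities add up to at most $1$. Clearly $\sum p_v\le1$. The vector $x^v-\lambda_vr$ has a positive coordinate if and only if $\|x^v\|>\lambda_v$, and this holds for at most one index $v=a$. In that case $x^a$ exceeds a threshold, so by \eqref{eq:t1}
\[
k\Big(1-\sum_{v}p_v-p_a\Big)=\sum_vt(I\setminus\{v\})+t(I\setminus\{a\})-1\ge0 .
\]
Neither $p_v$ nor $\lambda_vr$ involves $x^v$. Applying Lemma \ref{lem:swap} for each $v$, conditionally on the other observations, gives $\PP(w\cdot\bs X\le w\cdot R)=\sum_v\EE\,p_v=\alpha$.

Finally, draw $R$ and an independent uniform variable $\bs U$ from the seed. Let $\bs Y=0$ with probability $\alpha\bs U$, and $\bs Y=R$ otherwise. For $\alpha'\le\alpha$, the $\alpha'$-quantile of $(w\cdot\bs Y)_+$ is $(w\cdot R)_+$ if $\alpha\bs U<\alpha'$, and $0$ otherwise. The probability of solvency is therefore $(\alpha'/\alpha)\,\alpha=\alpha'$.
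\end{proof}

\section{Results for log-location-scale subrisks at all levels}\label{sec:all}

In this section $h_j=\exp$ for all $j$, and $n\ge m+4$. Let $\mathcal W$ be a finite set of long portfolios. We may assume that $\mathcal W$ contains the unit vectors and that $s(w)=1$ for all $w\in\mathcal W$. Let $\kappa$ be the smallest positive entry occurring in $\mathcal W$. For $x,x'\in\RR^m$ write
\[
x\preceq x'\qquad\text{if}\qquad(w\cdot x)_+\le(w\cdot x')_+\ \text{ for all }w\in\mathcal W .
\]
We construct exact capital vectors for a sequence of levels tending to $1$, along the lines of Theorem \ref{thm:portfolios}. The difficulty is to make them increase with the level, because the vector $x^v-\lambda$ decreases when $\lambda$ grows. We offset this decrease by slowly changing the factor $\gamma$ of Lemma \ref{lem:swap}. This works except when $\lambda$ passes one of the $m$ coordinates of $x^v$. The levels at which this happens can be read off from the marginal pivots.

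Put $k=m+2$ and $I=\{1,\dots,k\}$. The last two observations again determine the functions $z_j$. The remaining $n'=n-m-4\ge0$ observations $x^{k+1},\dots,x^{k+n'}$ are called \emph{spare}. Set
\[
\eta=\frac1{2m+1},\qquad\eta_l=2^{-l}\eta\quad(l\ge1),\qquad C=\frac2{\kappa\eta},
\]
\[
\Lambda(u)=\exp(\exp(\exp u)),\qquad g_j(x)=\log\log\max\{z_j(x),e\}.
\]
For large $x$ and $z=z_j(x)$ we have $x=\exp(\hat\mu_j+\hat\sigma_jz)$ and $\Lambda(g_j(x)\pm\eta)=\exp(z^{\exp(\pm\eta)})$. Hence there is a smallest positive integer $T$ that exceeds all entries of the spare observations and satisfies
\begin{equation}\label{eq:T}
C\,2^{g_j(x)+\eta}\,\Lambda(g_j(x)-\eta)\le x\le\Lambda(g_j(x)+\eta)\qquad\text{for all $x>T$ and all $j$.}
\end{equation}
The number $T$ does not depend on the observations in $I$.

For $v\in I$ let $M_v$ be the largest entry of the vectors $x^i$, $i\in I\setminus\{v\}$, and let $G_{j,v}=\max_{i\in I\setminus\{v\}}g_j(x_j^i)$. With $|\cdot|$ denoting length, define for $l\ge1$
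\begin{align*}
d_{l,v}&=\eta_l+\sum_{j=1}^m\big|\,[l,l+1]\cap[G_{j,v}-1-\eta,\ G_{j,v}+\eta]\,\big|,\\
p_{l,v}&=\frac1k\Big(1-\frac1{m+1}\sum_{i\ge l}d_{i,v}\Big),\qquad\alpha_l=\sum_{v\in I}\EE\,p_{l,v}.
\end{align*}
We have $\sum_ld_{l,v}\le\eta+m(1+2\eta)=m+1$. So $p_{l,v}$ is non-negative and increases strictly to $1/k$, and $\alpha_l$ increases strictly to $1$. By Lemma \ref{lem:pivot}, the numbers $\alpha_l$ are the same throughout $\mathcal P$.

\begin{lemma}\label{lem:chain}
There are vectors $R_1\preceq R_2\preceq\cdots$, computed from the data and the seed, such that throughout $\mathcal P$
\[
\PP(w\cdot\bs X\le w\cdot R_l)=\alpha_l\qquad(w\in\mathcal W,\ l\ge1).
\]
For each $l$ there is an event $E_l$, determined by the data and the seed, on which all entries of $R_l$ exceed $T$. It has probability $\alpha_l$ and is independent of the pair formed by $\bs X$ and the spare observations.
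\end{lemma}

\begin{proof}
Fix the data. Let $a\in I$ be the index of an observation containing the largest entry of $x^1,\dots,x^k$. For $\xi,\zeta\in[0,1]$ put $\lambda_{l,v}(\xi)=\max\{T,M_v,\Lambda(l+\xi)\}$ and
\[
A_l(v,\xi,\zeta)=e^\zeta x^v+\lambda_{l,v}(\xi)\one,\qquad B_l(\xi,\zeta)=e^{-\zeta}\big(x^a-\lambda_{l,a}(\xi)\one\big).
\]
Let $\Xi_l$ be the set of $\xi$ for which $x^a-\lambda_{l,a}(\xi)\one$ has a positive coordinate. For $v\ne a$ the vector $x^v-\lambda_{l,v}(\xi)\one$ has no positive coordinate.

We define a measure $\pi_l$ on labels of two kinds.
\begin{itemize}
\item An \emph{upper} label $(v,\xi,\zeta)\in I\times[0,1]^2$ stands for the vector $A_l(v,\xi,\zeta)$. On these labels $\pi_l$ has Lebesgue density $p_{l,v}$.
\item A \emph{lower} label $(\xi,\zeta)\in\Xi_l\times[0,1]$ stands for the vector $B_l(\xi,\zeta)$. On these labels $\pi_l$ has Lebesgue density $p_{l,a}$.
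\end{itemize}
Call a lower label \emph{good} at step $l$ if $\zeta\ge\eta_l$ and $B_l(\xi,\zeta)\preceq B_{l+1}(\xi,\zeta-\eta_l)$. Otherwise call it \emph{bad}.

\emph{Step 1: for every $v\ne a$, the bad labels have Lebesgue measure at most $d_{l,v}$.} The labels with $\zeta<\eta_l$ have measure at most $\eta_l$. Consider any other bad label, and write $\lambda=\lambda_{l,a}(\xi)$ and $\lambda'=\lambda_{l+1,a}(\xi)$. There is a $w\in\mathcal W$ such that $y=w\cdot x^a$ satisfies
\[
(y-\lambda)_+>e^{\eta_l}(y-\lambda')_+ .
\]
This implies $y>\lambda$ and $\lambda'>\lambda$, so $\lambda'=\Lambda(l+1+\xi)$. It also implies $y>e^{\eta_l}(y-\lambda')$, so $y<\lambda'/(1-e^{-\eta_l})\le2\lambda'/\eta_l$.

Let $x=x_j^a$ be the largest entry of $x^a$ among the coordinates in which $w$ is positive. Then $y\le x\le y/\kappa$, and therefore
\begin{equation}\label{eq:window}
\max\{T,M_a,\Lambda(l+\xi)\}<x<C\,2^l\Lambda(l+1+\xi).
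\end{equation}
The left inequality and \eqref{eq:T} give $l+\xi<g_j(x)+\eta$. In particular $2^l\le2^{g_j(x)+\eta}$, so \eqref{eq:T} also gives $C2^l\Lambda(g_j(x)-\eta)\le x$. With the right inequality in \eqref{eq:window} we obtain $l+\xi>g_j(x)-1-\eta$. Since $x>M_a$, we have $g_j(x)=G_{j,v}$ for every $v\ne a$. Thus $l+\xi$ lies in one of the $m$ intervals in the definition of $d_{l,v}$, which proves the claim.

There are $m+1$ indices $v\ne a$, and $p_{l,a}\le1/k$. Hence
\begin{equation}\label{eq:bad}
\pi_l(\text{bad labels})\le\frac1{k(m+1)}\sum_{v\ne a}d_{l,v}\le\sum_{v\in I}(p_{l+1,v}-p_{l,v}).
\end{equation}

\emph{Step 2: the coupling.} Move the mass of $\pi_l$ as follows.
\begin{itemize}
\item An upper label is kept.
\item A good lower label $(\xi,\zeta)$ is replaced by $(\xi,\zeta-\eta_l)$. This is a lower label at step $l+1$: the set $\mathcal W$ contains the unit vectors, so a positive coordinate stays positive.
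\item A bad lower label is replaced by an upper label drawn with density proportional to $p_{l+1,v}-p_{l,v}$.
\end{itemize}
Each move is non-decreasing for $\preceq$. In the first case $A_l\le A_{l+1}$ coordinatewise. The second case holds by definition. In the third case $B_l\le x^a\le A_{l+1}(v,\cdot,\cdot)$ coordinatewise for every $v$.

The image of $\pi_l$ under these moves is dominated by $\pi_{l+1}$. On upper labels this follows from \eqref{eq:bad}. On lower labels it holds because translation preserves Lebesgue measure and $p_{l,a}\le p_{l+1,a}$. So the total mass of $\pi_l$ is non-decreasing in $l$. It tends to $1$, since $\Xi_l$ is empty for large $l$. Hence it is always at most $1$.

Put the missing mass on an extra label that stands for the vector $0$. In passing from step $l$ to step $l+1$, use mass from this label to fill the part of $\pi_{l+1}$ not covered by the image of $\pi_l$. These moves are also non-decreasing, because $0\preceq x$ for all $x$. We obtain a Markov chain of labels whose transitions depend measurably on the data. Run it with the seed, and let $R_l$ be the vector for which the $l$-th label stands.

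\emph{Step 3: the probabilities.} Neither $p_{l,v}$ nor $\lambda_{l,v}(\xi)$ involves $x^v$. For each $(v,\xi,\zeta)$ apply Lemma \ref{lem:swap}, conditionally on the other observations, with $\bs X'=\bs X^v$, $\gamma=e^\zeta$ and $\lambda=\lambda_{l,v}(\xi)\one$. The vectors $\gamma^{-1}(x^v-\lambda)$ with a positive coordinate are exactly those given by lower labels. Weighting by $p_{l,v}$, integrating and summing gives $\PP(w\cdot\bs X\le w\cdot R_l)=\sum_v\EE\,p_{l,v}=\alpha_l$.

Let $E_l$ be the event that the $l$-th label is an upper label. On $E_l$ all entries of $R_l$ exceed $T$. The conditional probability of $E_l$ given $(\bs D,\bs X)$ is $\sum_vp_{l,v}$, which involves neither $\bs X$ nor the spare observations. This proves the remaining statements.
\end{proof}

\begin{theorem}\label{thm:all}
Let the subrisks be log-location-scale, let $n\ge m+4$, and let $\mathcal W$ be any finite set of long portfolios. Then there is a model that is exact for every $w\in\mathcal W$ at every level $\alpha\in(0,1)$. In particular an appropriate model exists, whereas none exists if $n\le m-2$.

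With probability at least $1-1/n$, the distribution of $\bs Y$ in this model is within total variation distance $(m+4)/n$ of the empirical distribution of the data.
\end{theorem}

\begin{proof}
Non-existence for $n\le m-2$ is Theorem \ref{thm:lower}. For the construction fix $l$ with $\alpha_l\ge1-1/n$. Define scenarios $y^0,y^1,\ldots\in\RR^m$ and levels $0=\gamma_0<\gamma_1<\cdots$ by $y^0=0$ and
\begin{align*}
y^i&=x^{k+i}\,1_{E_l},&\gamma_i&=\frac{i\,\alpha_l}{n'+1}&&(1\le i\le n'),\\
y^{n'+1+i}&=R_{l+i},&\gamma_{n'+1+i}&=\alpha_{l+i}&&(i\ge0).
\end{align*}
Draw a further independent uniform variable $\bs U$ from the seed. Put $V_0=0$ and $V_i=\gamma_{i-1}+\bs U(\gamma_i-\gamma_{i-1})$ for $i\ge1$. Let $\bs Y$ take the value $y^i$ with probability $V_{i+1}-V_i$. These probabilities add up to $1$ because $\gamma_i\to1$. The scenarios $y^1,\dots,y^{n'}$ all have probability $\alpha_l/(n'+1)$.

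Fix $w\in\mathcal W$. In the sequence $(w\cdot y^i)_+$, $i\ge0$, sort the terms with $1\le i\le n'$ in increasing order, and call the resulting sequence $\rho_0,\rho_1,\dots$. It is non-decreasing. Indeed, on $E_l$ the sorted terms are below $T<w\cdot R_l$, off $E_l$ they vanish, and the later terms increase by Lemma \ref{lem:chain}. Moreover,
\[
\PP(w\cdot\bs X\le\rho_i)=\gamma_i\qquad\text{for all }i\ge0 .
\]
For $i=0$ this holds because $w\cdot\bs X>0$. For $1\le i\le n'$ it follows from Example \ref{ex:known}(2) and the independence of $E_l$. For $i>n'$ it is Lemma \ref{lem:chain}.

The sorted terms have equal probabilities, so the $\alpha$-quantile of $(w\cdot\bs Y)_+$ is $\rho_i$ when $V_i<\alpha\le V_{i+1}$. Given $\alpha\in(0,1)$, choose $i\ge1$ with $\gamma_{i-1}<\alpha\le\gamma_i$. Then the quantile is $\rho_i$ if $V_i<\alpha$, and $\rho_{i-1}$ otherwise. By the independence of $\bs U$,
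\[
\PP\big(w\cdot\bs X\le\RC_w(\alpha)\big)=\gamma_{i-1}+\PP(V_i<\alpha)\,(\gamma_i-\gamma_{i-1})=\alpha .
\]

Finally, $E_l$ has probability at least $1-1/n$. On $E_l$ each spare observation has modelled probability at least $\alpha_l/(n'+1)\ge1/n$, since $n'+1\le n-1$. So the modelled and the empirical distribution share mass at least $n'/n=1-(m+4)/n$.
\end{proof}

\begin{rem}
\begin{enumerate}
\item Taking for $\mathcal W$ all non-zero vectors in $\{0,1\}^m$ makes the model exact for all $2^m-1$ partial sums, with the same $m+4$ observations.
\item By the last statement of the theorem, for fixed $m$ the modelled distribution converges weakly, in probability, to the true joint distribution as $n\to\infty$.
\item The restriction to long portfolios cannot be dropped. For two lognormal subrisks, Theorem \ref{thm:never} applied to $(\bs X_1,-\bs X_2)$ shows that no model is exact for $\bs X_1-\bs X_2$ at all levels.
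\end{enumerate}
\end{rem}

\section{Conclusion}

For transformed location-scale subrisks that are unbounded above and have an unknown copula, we have determined up to six observations how much joint data an exact, possibly randomized, integrated model needs. At a level $\alpha>1/2$ the answer is $m/(1+(m-1)(1-\alpha))$. When $m$ is small compared with $1/(1-\alpha)$, this is about one observation per subrisk. For log-location-scale subrisks, $m+4$ observations suffice for all levels at once. For normal subrisks no sample size suffices for all levels, so the exact model of Example \ref{ex:known}(3) depends essentially on its assumption about the copula.

The constructions establish what is attainable, and we do not claim that they minimize capital. They occasionally set a very low capital, and the modelled subrisks may be negative even when the true ones are positive. Some behaviour of this kind is unavoidable: by Corollary \ref{cor:monotone}, an exact capital at the level $99.5\%$ based on fewer than $199$ joint observations must sometimes fall when a historical loss rises. An undertaking that rejects such rules has to restrict the copula or give up exactness.

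Three questions remain open:
\begin{itemize}
\item What is the exact minimal sample size between the bounds of Theorems \ref{thm:lower} and \ref{thm:level}?
\item Can the modelled subrisks in Theorem \ref{thm:all} be chosen positive?
\item For log-location-scale subrisks, can one model be exact for all long portfolios and all levels at the same time?
\end{itemize}

\end{document}
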